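# An Approximation Scheme for Bounded Means That Is Optimal to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Monte Carlo algorithms need the mean $\mu$ of a $[0,1]$ random variable to within relative error $\epsilon$, with failure probability at most $\delta$. Dagum, Karp, Luby and Ross determined the number of samples required up to a constant factor, and Jones reduced the constant. We remove the constant factor and identify the next term. Writing $L=\ln(1/\delta)$, we give a scheme that uses on average at most $(L+\frac12\ln(L+8)+11)/D$ samples, where $D$ is an explicit function of $\epsilon$ and the distribution. Every scheme needs $(L-O(\ln L))/D$ samples on every distribution, and $(L+(\frac12-o(1))\ln L)/D$ on some distribution. All three bounds are uniform in the distribution and in $\epsilon\le1/2$.

## 1. Introduction

A Monte Carlo algorithm often encodes its answer as the mean of a bounded random variable, and then spends most of its time simulating that variable. The number of draws needed for a given relative error depends on the unknown distribution, so a good scheme must adapt to the distribution while it samples.

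Dagum, Karp, Luby and Ross [3] showed that this adaptation costs at most a constant factor. Jones [8] gave a scheme with smaller constants, which he summarizes as using about
$$\left(\frac{4\sigma^2}{(\epsilon\mu)^2}+\frac{8}{\epsilon\mu}\right)\ln(6/\delta)$$
samples when the variance is $\sigma^2$. The scheme given here lowers the coefficients of $\ln(1/\delta)$ from $(4,8)$ to $(2,1)$. More strongly, on every distribution its expected number of samples is within a factor $1+O(\ln L/L)$ of that of any valid scheme, even one designed for that distribution. The order $\ln L/L$ cannot be improved.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 studies our estimator and defines the rate $D$. Section 5 gives the scheme. Section 6 proves the main results: an upper bound (Theorem 2) and two lower bounds (Theorems 3 and 4). Section 7 compares the upper bound with the bound and the measurements in [8].

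## 2. Problem: Relative Error with the Fewest Samples

Let $Z_1,Z_2,\ldots$ be independent copies of $Z\in[0,1]$, with law $P$, mean $\mu>0$ and variance $\sigma^2$. A *scheme* draws these one at a time, may use independent randomness, stops after $T$ draws, and returns $\hat\mu$. It is an *$(\epsilon,\delta)$ scheme* if, for every such law, it stops almost surely and
$$\mathbb P(|\hat\mu/\mu-1|>\epsilon)\le\delta .$$
We want $\mathbb E[T]$ to be small for all laws at once.

Throughout, $0<\epsilon\le1/2$ and $0<\delta<1$, and
$$L=\ln\frac1\delta,\quad p=\frac{1+\epsilon}2,\quad q=\frac{1-\epsilon}2,\quad h=\epsilon\mu,\quad v=\frac{\sigma^2}{h},\quad m=1+\frac v2 .$$
Constants in $O(\cdot)$ do not depend on $\epsilon$, $\delta$, the law or the scheme.

## 3. Existing Algorithms

The algorithm of [3], which we call DKLR, uses $O(\ln(2/\delta)\max\{v,1\}/h)$ samples on average, and [3] proves a lower bound of the same order. Jones [8] keeps its three-step design but finishes with Catoni's M-estimator [2]; see also Huber and Jones [7]. Other schemes stop when a confidence sequence becomes narrow enough [10, 11]. Bets tuned to the target accuracy are used in [18] to recover the optimal order.

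Sharp first-order results are known for neighboring problems. Poiani, Bernasconi and Celli [14] find the limit of $\mathbb E[T]/L$ for estimation problems at a fixed instance of an exponential family. Deep, Bassamboo and Juneja [4] find the best limiting width of a confidence interval for a bounded mean.

The closest work is that of Orabona [12]. He gives first-order formulas, uniform over bounded laws, for the expected time of betting tests, and converts them into times to reach a prescribed interval width. His test formula has an additional iterated logarithm of the reciprocal of the optimal bet, which is unbounded over laws and is unavoidable in testing. Our bound has no such term, is explicit for every $\delta$, and is sharp in its second term.

## 4. Estimation by Shifted Geometric Means

For shifts $s,t>0$, let
$$G_n(s)=\prod_{j\le n}(s+Z_j)^{1/n},\qquad \bar G_n(t)=\prod_{j\le n}(t+1-Z_j)^{1/n}.$$
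The product $\prod_{j\le n}(s+Z_j)/(s+\mu)$ is a nonnegative martingale with mean one, as is its analogue for $1-Z$. By Ville's inequality, for $\lambda>0$ each of the statements
$$e^{-\lambda/n}G_n(s)-s\le\mu\ \text{ for all }n,\qquad \mu\le1+t-e^{-\lambda/n}\bar G_n(t)\ \text{ for all }n\tag{1}$$
fails with probability at most $e^{-\lambda}$. These are the constant-bet martingales of [9, 13, 17]. The geometric mean form appears in [16], and its duality with Kullback–Leibler divergence in [6, 16].

Call the bounds in (1) $\ell$ and $u$. One number has relative error at most $\epsilon$ for all means in $[\ell,u]$ as soon as $qu\le p\ell$. This condition reads
$$pG_n(s)+q\bar G_n(t)\ge e^{\lambda/n}S(s,t),\qquad\text{where } S(s,t)=q+ps+qt.\tag{2}$$
Accordingly, put $G(s)=\exp\mathbb E\ln(s+Z)$ and $\bar G(t)=\exp\mathbb E\ln(t+1-Z)$, and define
$$D(s,t)=\ln\frac{pG(s)+q\bar G(t)}{S(s,t)},\qquad D=\sup_{s,t\ge0}D(s,t).$$
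With $A(s)=G(s)-s$ and $\bar A(t)=\bar G(t)-t$, we have
$$e^{D(s,t)}-1=\frac{pA(s)+q\bar A(t)-q}{S(s,t)}.\tag{3}$$

We study $D$ through the following inequality. It is proved in [1] for finitely supported laws, and extends to all laws by approximation.

**Lemma 1** (Cartwright and Field [1]). *If $0<a\le Y\le b$, then*
$$\frac{\mathbb V(Y)}{2b}\le\mathbb E Y-\exp\mathbb E\ln Y\le\frac{\mathbb V(Y)}{2a}.$$

**Lemma 2.** *The function $A$ is continuous and nondecreasing on $[0,\infty)$. For $0<s\le s'$,*
$$\frac{\sigma^2}{2(1+s)}\le\mu-A(s)\le\frac{\sigma^2}{2s},\qquad A(s')-A(s)\ge A'(s)\,\frac{s(s'-s)}{s'}.$$
*The same holds for $\bar A$, with $1-\mu$ in place of $\mu$.*

*Proof.* Continuity at $0$ follows from monotone convergence. The first pair of inequalities is Lemma 1 for $s+Z$.

Let $V=1/(s+Z)\le1/s$. Differentiating gives
$$A'(s)=G(s)\,(\mathbb EV-\exp\mathbb E\ln V)\ge0,\qquad A''(s)=-G(s)\,\mathbb V(V).$$
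Lemma 1 for $V$ gives $2A'(s)+sA''(s)\ge0$, so $s^2A'(s)$ is nondecreasing. Now integrate $A'(y)\ge s^2A'(s)/y^2$ over $[s,s']$. □

**Lemma 3.** *The supremum $D$ is attained at some $(s_*,t_*)$, and $0<D\le\min\{4h,\ln3\}$. Moreover*
$$\frac{\max\{q,\,2v-3\}}h\le\frac1D\le\frac{q+v+\sqrt{v^2+2qv}}{h}+\frac12\le\frac{2v+1}h.\tag{4}$$
*With $S_*=S(s_*,t_*)$, we have $s_*,t_*\le2m$ and $m\le8S_*$.*

*Proof.* Write $x=e^D-1$. The numerator in (3) is at most $p\mu+q(1-\mu)-q=h$. Hence $x\le h/q$, which gives $D\le\min\{4h,\ln3\}$ and $1/D\ge q/h$.

By Lemma 2, $e^{D(s,s)}-1\ge h(1-v/(2s))/(q+s)$. Take $s=(v+\sqrt{v^2+2qv})/2$, or let $s\downarrow0$ if $v=0$. This shows that $x>0$ and
$$h/x\le q+v+\sqrt{v^2+2qv}\le2(v+q).$$
Since $1/D\le1/x+1/2$ and $\epsilon/h\ge1$, the upper bounds in (4) follow. The expression (3) is continuous and at most $h/S(s,t)$, so its positive supremum is attained.

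Let $y=1+ps_*+qt_*=S_*+p$. Lemma 2 and Jensen's inequality give
$$0<xS_*\le h-\frac{\sigma^2}2\left(\frac p{1+s_*}+\frac q{1+t_*}\right)\le h\left(1-\frac v{2y}\right).$$
Thus $y>v/2$, and $m\le S_*+1+p\le 2S_*/q\le8S_*$. For $v>0$ we have $1-v/(2y)\le y/(2v)$. Hence $h/D\ge h/x\ge2v(1-p/y)\ge2v-3$.

Finally, $pA(s)+q\bar A(t)-q-xS(s,t)\le0$, with equality at $(s_*,t_*)$. So $s_*$ maximizes $A(s)-xs$, and
$$A'(s_*)=x\quad\text{if }s_*>0.\tag{5}$$
In that case, letting $s'\to\infty$ in Lemma 2 gives $xs_*\le\mu-A(s_*)\le\sigma^2/(2s_*)$. Therefore $s_*^2\le v(v+q)\le(2m)^2$. The same argument applies to $t_*$. □

The next lemma shows that the shifts need only be accurate on the scale of their square roots.

**Lemma 4.** *If $0<\sqrt s-\sqrt{s_*}\le\sqrt\eta$ and $0<\sqrt t-\sqrt{t_*}\le\sqrt\eta$, then*
$$D(s,t)\ge \frac{D}{1+32\eta/m}.$$

*Proof.* Again let $x=e^D-1$. Lemma 2 and (5) give $A(s)-A(s_*)\ge xs_*(s-s_*)/s$. This also holds when $s_*=0$, and likewise for $\bar A$. So the numerator of (3) is at least $xS_0$, where
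$$S_0=S_*+p\,\frac{s_*(s-s_*)}s+q\,\frac{t_*(t-t_*)}t\ge S_*.$$
Since $(s-s_*)^2/s\le4(\sqrt s-\sqrt{s_*})^2$,
$$S(s,t)-S_0=p\,\frac{(s-s_*)^2}s+q\,\frac{(t-t_*)^2}t\le4\eta.$$
Thus $e^{D(s,t)}-1\ge x/(1+4\eta/S_*)\ge x/(1+32\eta/m)$. Concavity of $\ln(1+\cdot)$ finishes the proof. □

## 5. The Approximation Scheme

Step 1 finds the order of magnitude of $m$. As in [3, 8], it uses $(Z-Z')^2/2$ to see the variance. As in [8], a probability of order $\epsilon\mu$ is added to keep the wait short. Step 2 lays out a grid of shifts on that scale, and step 3 applies (1) to all of them. A poor outcome in step 1 costs time but cannot cause an error, so none of $\delta$ is spent on it.

**Algorithm 1.**
Inputs: error parameters $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$.
Output: an estimate $\hat\mu$ of $\mu$.

**Step 1:** Set $K\leftarrow1$. Repeatedly draw two samples $Z,Z'$ and $U\sim\mathsf{Unif}([0,1])$.

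- If $U\le\epsilon(Z+Z')$, go to step 2.
- Otherwise, if $U\le\epsilon(Z+Z')+(Z-Z')^2/2$, set $K\leftarrow K+1$.

**Step 2:** Let $k=24\sqrt{L+8}$. For $j=1,2,\ldots$, let
$$s_j=8K(j/k)^2,\qquad\lambda_j=\ln(2k/\delta)+j/k.$$

**Step 3:** Draw fresh samples $Z_1,Z_2,\ldots$. After the $n$th, compute
$$\ell_n=\max_j\{e^{-\lambda_j/n}G_n(s_j)-s_j\},\qquad u_n=1-\max_j\{e^{-\lambda_j/n}\bar G_n(s_j)-s_j\}.$$
Stop as soon as $(1-\epsilon)u_n\le(1+\epsilon)\ell_n$, and return $\hat\mu=(1+\epsilon)\ell_n$.

The $j$th term of either maximum is at most $e^{-\lambda_1/n}(s_j+1)-s_j$, which decreases to $-\infty$. So only finitely many terms need to be computed.

**Theorem 1.** *Algorithm 1 is an $(\epsilon,\delta)$ scheme.*

*Proof.* Termination follows from Theorem 2 below. Condition on $K$. We have
$$\sum_je^{-\lambda_j}=\frac{\delta}{2k(e^{1/k}-1)}\le\frac\delta2.$$
By (1), with probability at least $1-\delta$ we have $\ell_n\le\mu\le u_n$ for all $n$. On that event, $(1-\epsilon)\mu\le(1-\epsilon)u_n\le\hat\mu\le(1+\epsilon)\mu$ at the stopping time. □

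## 6. Upper and Lower Bounds on the Expected Number of Samples

### 6.1. An upper bound for Algorithm 1

We begin with a single pair of shifts.

**Lemma 5.** *If $s,t,\lambda>0$ and $D(s,t)>0$, then the first $n$ at which (2) holds has expectation at most $(\lambda+\ln3)/D(s,t)$.*

*Proof.* Put $S=S(s,t)$, $w=pG(s)/(pG(s)+q\bar G(t))$ and
$$\xi_j=w\ln\frac{p(s+Z_j)}{wS}+(1-w)\ln\frac{q(t+1-Z_j)}{(1-w)S}.$$
These variables are bounded and have mean $D(s,t)$. The weighted arithmetic-geometric mean inequality gives both
$$e^{\xi_j}\le1+\frac{\epsilon Z_j}S\le3\qquad\text{and}\qquad \exp\Big(\frac1n\sum_{j\le n}\xi_j\Big)\le\frac{pG_n(s)+q\bar G_n(t)}S.$$
So (2) holds when $\sum_{j\le n}\xi_j$ first reaches $\lambda$. At that time the sum is at most $\lambda+\ln3$, and Wald's identity gives the result. □

**Theorem 2.** *For every law of $Z$, every $\epsilon\in(0,1/2]$ and every $\delta\in(0,1)$, Algorithm 1 satisfies*
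$$\mathbb E[T]\le\frac{L+\frac12\ln(L+8)+11}{D}\le\Big(L+\tfrac12\ln(L+8)+11\Big)\left(\frac{2\sigma^2}{(\epsilon\mu)^2}+\frac1{\epsilon\mu}\right).$$

*Proof.* In step 1, $\epsilon(Z+Z')+(Z-Z')^2/2\le\max\{Z,Z'\}\le1$. So each round ends the step with probability $2h$ and increases $K$ with probability $\sigma^2$. The step therefore uses $1/h\le4/D$ samples on average, and $K$ is geometric on $\{1,2,\ldots\}$ with mean $m$. Since $\mathbb P(K\le x)\le x/m$ for $x\ge0$,
$$\mathbb E K^{-1/2}\le\int_0^1(mu)^{-1/2}\,du=\frac2{\sqrt m}.$$

Let $T_3$ count the samples in step 3, and condition on $K$. Let $s_i$ and $s_j$ be the first grid points strictly above $s_*$ and $t_*$. Lemma 4 applies to them with $\eta=8K/k^2$. Since $s_*,t_*\le2m$, both $\lambda_i$ and $\lambda_j$ are at most
$$\lambda=L+\ln(2k)+1/k+\sqrt{m/(4K)}.$$
The algorithm has stopped once (2) holds for $(s_i,s_j,\lambda)$. By Lemma 5,
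$$D\,\mathbb E[T_3\mid K]\le\left(L+\ln(6k)+\frac1k+\sqrt{\frac m{4K}}\right)\left(1+\frac{256K}{k^2m}\right).$$

The first factor decreases in $K$ and the second increases, so the expectation of the product is at most the product of the expectations. Using $\ln144+1/k+1<6$, we obtain
$$D\,\mathbb E[T_3]\le\Big(L+\tfrac12\ln(L+8)+6\Big)\left(1+\frac4{9(L+8)}\right)\le L+\tfrac12\ln(L+8)+7.$$
Adding step 1 gives the first bound, and (4) gives the second. □

### 6.2. A lower bound for every distribution

We use two standard change of measure facts. Let $P\ll Q$ and $\Lambda(n)=\sum_{j\le n}\ln\frac{dP}{dQ}(Z_j)$. If $\tau$ is a bounded stopping time and the event $E$ is determined by time $\tau$, then
$$P(E,\ \Lambda(\tau)\le x)\le e^xQ(E),\tag{6}$$
$$\mathrm{KL}(P\|Q)\,\mathbb E_P[\tau]\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{7}$$
The second follows from Wald's identity and the data processing inequality.

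Bounding the sample size at a law that lies between two alternatives goes back to Hoeffding [5]. With two fixed alternatives, the fluctuations of the likelihood ratios typically cost order $\sqrt L$. We instead use about $L$ alternatives on each side, and choose a pair after seeing the data so that the fluctuations cancel.

**Theorem 3.** *There are absolute constants $C$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, every $(\epsilon,\delta)$ scheme satisfies, for every law of $Z$,*
$$\mathbb E[T]\ge\frac{L-C\ln L}{D}.$$

*Proof.* We take $L$ larger than an absolute constant throughout.

*Two central alternatives.* Put $Y_1=Z$, $Y_2=1-Z$, $p_1=p$ and $p_2=q$. In this proof $(s_1,s_2)$ denotes a maximizer of $D(s,t)$ over $s,t\ge1/L$, and $d$ denotes the maximum. As in Lemma 3, a maximizer exists and $0<d\le D\le\ln3$. Let $S=S(s_1,s_2)$ and
$$c_i=\exp(\mathbb E\ln(s_i+Y_i)-d),\qquad w_i=\frac{p_ic_i}S,\qquad f_i=\ln\frac{s_i+Y_i}{c_i},\qquad B_i=\ln\Big(3+\frac1{c_i}\Big).$$
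Then $w_1+w_2=1$ and $\mathbb Ef_i=d$. Since $c_i\ge s_i/3$ and $S\ge1/4$, we have $1/c_i\le\min\{3L,3/w_i\}$. Consequently
$$f_i\le B_i,\qquad1\le B_i=O(\ln L),\qquad w_iB_i^4=O(1).\tag{8}$$

As in (5), $s_i$ maximizes $\exp(\mathbb E\ln(s+Y_i)-d)-s$ over $s\ge1/L$. The derivative at $s_i$ is $-\beta_i$, where $\beta_i=1-\mathbb Ee^{-f_i}$. Thus $\beta_i\ge0$, with equality unless $s_i=1/L$. Jensen's inequality gives $\beta_i\le d$, so $s_i\beta_i\le d/L$.

Adjoin a point $*$ to the sample space. On side $i$, set $Y_i(*)=0$ and $f_i(*)=-\infty$; the scheme is shown $Z=0$ in place of $*$ if $i=1$, and $Z=1$ if $i=2$. Then $Q_i=e^{-f_i}P+\beta_i\delta_*$ is a probability law, and $dP/dQ_i=e^{f_i}$.

*Perturbing the alternatives.* Let $\phi_i=\tanh(f_i/2)$ and $H_i=\mathbb E_P\phi_i$. With $u=e^{f_i}$ we have $\phi_i=(u-1)/(u+1)$, so
$$\mathbb E_{Q_i}\phi_i=-H_i,\qquad\mathbb E_P\phi_i^2+\mathbb E_{Q_i}\phi_i^2=\int\frac{(u-1)^2}{u+1}\,dQ_i=2H_i.\tag{9}$$
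For $0\le u\le e^{B_i}$,
$$\frac{(u-1)^2}{2(u+1)}\le(\sqrt u-1)^2\le u\ln u-u+1\le4B_i\frac{(u-1)^2}{u+1}.$$
For the last step, bound $u\ln u-u+1$ by $(u-1)^2$ when $u\le3$, and by $uB_i$ otherwise. Integrating against $Q_i$ gives
$$H_i\le d\le8B_iH_i.\tag{10}$$

Let $\psi_i=\phi_i+H_i$. Then $|\psi_i|\le2$, $\mathbb E_{Q_i}\psi_i=0$ and $\mathbb E_P\psi_i=2H_i$. For each multiple $\theta$ of $1/L$ in $[-1/4,1/4]$, let
$$Q_{i,\theta}=(1+\theta\psi_i)Q_i.$$
This defines at most $2L$ probability laws. Let $\mu_{i,\theta}>0$ be the mean of the value shown to the scheme under $Q_{i,\theta}$. Since $(s_i+Y_i)e^{-f_i}=c_i$ away from $*$,
$$\mathbb E_{Q_{i,\theta}}[s_i+Y_i]\le c_i(1+2\theta H_i)+2d/L.$$
Multiplying by $p_i$ and adding yields
$$p\mu_{1,\theta_1}-q\mu_{2,\theta_2}\le2S(w_1\theta_1H_1+w_2\theta_2H_2)+2d/L.\tag{11}$$
If the right side is negative, no output has relative error at most $\epsilon$ for both laws.

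*A typical event.* Let $N=\lceil2L/d\rceil\le3L/d$ and $\rho=\sqrt{L\ln L}$. Put
$$F_i(n)=\sum_{j\le n}f_i(Z_j),\qquad F(n)=w_1F_1(n)+w_2F_2(n).$$
Appendix A gives an event $\mathcal G$, with $P(\mathcal G)\ge1-O(L^{-2})$, on which for $i=1,2$ and all $n\le N$,
$$|F_i(n)-nd|=O(B_i\rho),\qquad\Big|\sum_{j\le n}\psi_i(Z_j)-2nH_i\Big|=O(\rho),\qquad\sum_{j\le n}\psi_i(Z_j)^2=O(L).\tag{12}$$
By (8), $|F(n)-nd|=O(\rho)$ on $\mathcal G$.

*Choosing a pair.* Let $e_i=C_1B_i^4\ln L$, where the constant $C_1$ is fixed below. Let $R=w_1e_1+w_2e_2+25$, which is $O(\ln L)$ by (8).

Suppose that $\mathcal G$ holds and $N/4\le n\le N$. By (10), $L/(8B_i)\le2nH_i\le6L$. Let $\theta_i$ be the largest multiple of $1/L$ such that
$$2nH_i\theta_i\le F_i(n)-F(n)+e_i-R.\tag{13}$$
The two sides differ by at most $6$. Once $L$ is so large that $e_i+R+6\le\rho$, we have $|\theta_i|=O(B_i^2\rho/L)$, with a constant independent of $C_1$. In particular $|\theta_i|\le1/4$.

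Averaging (13) with weights $w_i$ bounds the right side of (11) by
$$-\frac{25S}n+\frac{2d}L\le-\frac{25d}{12L}+\frac{2d}L<0.$$
So every output is wrong for at least one of $Q_{1,\theta_1}$ and $Q_{2,\theta_2}$.

Let $\Lambda_{i,\theta}$ be the log likelihood ratio of $P$ to $Q_{i,\theta}$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and then (12) and (13),
$$\begin{aligned}\Lambda_{i,\theta_i}(n)&=F_i(n)-\sum_{j\le n}\ln(1+\theta_i\psi_i(Z_j))\\&\le F_i(n)-2nH_i\theta_i+O(|\theta_i|\rho+\theta_i^2L)\\&\le F(n)+R-e_i+6+C_2B_i^4\ln L,\end{aligned}$$
where $C_2$ does not depend on $C_1$. Choose $C_1=C_2+6$. Then $\Lambda_{i,\theta_i}(n)\le F(n)+R$ for both $i$.

*Conclusion.* Let $\tau=\max\{T\wedge N,\lceil N/4\rceil\}$ and $L'=L-R-3\ln L$. Suppose that $\mathcal G$ holds, $T\le N$ and $F(\tau)\le L'$. Then the output is wrong for some $Q_{i,\theta}$ with $\Lambda_{i,\theta}(\tau)\le L-3\ln L$. By (6) and a union bound, this has $P$-probability at most
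$$2L\cdot e^{L-3\ln L}\delta=2L^{-2}.$$

On $\mathcal G$ we also have $F(N)\ge2L-O(\rho)>L'$ and $F(\lceil N/4\rceil)\le L/2+O(\rho)<L'$. Hence, with probability $1-O(L^{-2})$, we have $F(\tau)>L'$ and $\tau=T\wedge N$.

By convexity, $\mathbb Ee^{-w_1f_1-w_2f_2}\le1$, so $e^{-F(n)}$ is a supermartingale. The negative part of $F(T\wedge N)$ therefore has expectation at most $1$. Wald's identity now gives
$$D\,\mathbb E[T]\ge d\,\mathbb E[T\wedge N]=\mathbb EF(T\wedge N)\ge(1-O(L^{-2}))L'-1=L-O(\ln L).\qquad\square$$

### 6.3. The second term is necessary

A cost of $\frac12\ln L$ is familiar from one-sided tests against a continuum of alternatives (Pollak [15]); Orabona [12] uses a related packing argument across scales. We show that such a testing problem is contained in the estimation problem.

**Theorem 4.** *There are absolute constants $C$ and $\delta_0>0$ such that, for $\delta\le\delta_0$ and every $(\epsilon,\delta)$ scheme, some two-point law satisfies*
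$$\mathbb E[T]\ge\frac{L+\frac12\ln L-\ln\ln L-C}{D}.$$

*Proof.* Again $L$ is large. Let $r=p/q\in(1,3]$ and $c=1/(4L)$. Let $P_y$ put mass $y$ at $1$ and mass $1-y$ at $c$. Define $\nu$ by
$$(1-c)(1-1/L)\nu=(r-1)c,$$
and put $\nu'=\nu/(4L)$. The means of $P_\nu$ and $P_{\nu'}$ are
$$b=rc+(1-c)\nu/L\le1/L,\qquad a=c+(1-c)\nu/(4L).$$
Since $ra<b$, we have $(1+\epsilon)a<(1-\epsilon)b$.

Let $y_0=\nu/(100\ln L)$ and consider $y\in[y_0,2y_0]$. Then
$$\kappa_y:=\mathrm{KL}(P_y\|P_\nu)\ge y\ln(y/\nu)+\nu-y\ge\nu/2.$$

*The rate $D$ at $P_y$.* Choose $t>0$ with $t/(t+1-b)=y/\nu$. Then $dP_y/dP_\nu=(t+1-Z)/(t+1-b)$, because the two sides agree at $Z=1$ and both have $P_\nu$-mean one. So under $P_y$ we have $\bar G(t)=(t+1-b)e^{\kappa_y}$ and $G(0)\ge c$. By (3),
$$e^{D(0,t)}-1\ge\frac{(t+1-b)(e^{\kappa_y}-1)-(b-rc)}{1+t}\ge(1-b)(e^{\kappa_y}-1)-\frac\nu L\ge\Big(1-\frac3L\Big)(e^{\kappa_y}-1).$$
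By concavity, $D\ge(1-3/L)\kappa_y$.

*The behavior of the scheme.* Let $n_0=\lfloor L/(4\nu)\rfloor$, $N=\lceil4L/\nu\rceil$ and $\tau=T\wedge N$. Let $J_n$ count the ones among the first $n$ draws, and put
$$E=\{T\le N,\ \hat\mu<(1-\epsilon)b\},\qquad W=\{J_N\le L/(5\ln L)\}.$$
Then $P_\nu(E)\le\delta$.

The mean of $J_N$ is at most $L/(10\ln L)$ under $P_y$, and at least $4L$ under $P_\nu$. The mean of $J_{n_0}$ under $P_y$ lies between $\sqrt L$ and $L/(200\ln L)$. The binomial Chernoff bounds therefore give
$$P_y(W^c)\le L^{-2},\qquad P_\nu(W)\le e^{-3L/2},\qquad P_y(|J_{n_0}-n_0y|>\sqrt L)\le L^{-2}.$$

On $\{T\le N\}\setminus E$ the output is wrong for $P_{\nu'}$. On $W$, the log likelihood ratio of $P_y$ to $P_{\nu'}$ at time $\tau$ is at most $J_N\ln L\le L/5$. So (6) gives
$$P_y(\{T\le N\}\setminus E)\le L^{-2}+e^{L/5}\delta.$$
Up to time $n_0$, the log likelihood ratio of $P_y$ to $P_\nu$ is at most $2n_0\nu\le L/2$. So (6) also gives
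$$P_y(E,\ T<n_0)\le e^{L/2}\delta.$$

*Dividing the error probability.* Let $M=\lfloor n_0y_0/(3\sqrt L)\rfloor$, so that $\ln M=\frac12\ln L-\ln\ln L+O(1)$. For $1\le i\le M$, let $y_i=y_0+3i\sqrt L/n_0$, which lies in $[y_0,2y_0]$. The events
$$E_i=E\cap\{T\ge n_0,\ |J_{n_0}-n_0y_i|\le\sqrt L\}$$
are disjoint. Hence $P_\nu(E_i)\le\delta/M$ for some $i$.

For this $i$, the event $E'=E_i\cup(\{T>N\}\cap W)$ is determined by time $\tau$. The estimates above give $P_\nu(E')\le2\delta/M$ and $P_{y_i}(E')\ge1-O(L^{-2})$. By (7),
$$\kappa_{y_i}\mathbb E_{y_i}[T]\ge L+\ln M-O(1).$$
Multiplying by $1-3/L$ proves the theorem. □

### 6.4. The cost of not knowing the distribution

Let $\mathrm{OPT}(P)$ be the infimum of $\mathbb E_P[T]$ over all $(\epsilon,\delta)$ schemes. The results of [3] show that the ratio below is $O(1)$.

**Corollary 1.** *As $\delta\to0$, uniformly in $\epsilon\in(0,1/2]$,*
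$$\inf_{(\epsilon,\delta)\text{ schemes}}\ \sup_P\ \frac{\mathbb E_P[T]}{\mathrm{OPT}(P)}=1+\Theta\left(\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\right),$$
*and Algorithm 1 attains this order.*

*Proof.* The upper bound follows from Theorems 2 and 3.

For the lower bound, fix $P$ and shifts $s,t>0$ with $D(s,t)>0$. On one stream of samples, run both Algorithm 1 with error $\delta/2$ and the rule that returns $(1+\epsilon)\ell$ when (2) first holds with $\lambda=\ln(4/\delta)$. Return the first answer produced. By (1) and Theorem 1, this is an $(\epsilon,\delta)$ scheme.

Apply Lemma 5 and let $(s,t)\to(s_*,t_*)$. This gives $\mathrm{OPT}(P)\le(L+\ln12)/D$ for every $P$. Now apply Theorem 4. □

## 7. Numerical Comparison

With the parameters $\gamma=1/2$ and $w=2$ used in [8], lines 3 and 4 of the bound in Theorem 5 of [8] already sum to at least
$$\left(\frac{16}3\,\frac{\sigma^2}{(\epsilon\mu)^2}+\frac{20}3\,\frac1{\epsilon\mu}\right)\ln(6/\delta).$$
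For $\delta\le0.01$ we have $L+\frac12\ln(L+8)+11<\frac83\ln(6/\delta)$. In that range, the bound of Theorem 2 is therefore smaller for every law and every $\epsilon$ allowed in [8].

Table 1 uses the test cases of [8] with $\epsilon=0.1$ and $\mu=0.01$. The measured columns are the averages reported in Tables 1–3 there. The last column is the first bound of Theorem 2, evaluated with the sharper upper bound in (4) and rounded up.

| $\delta$ | $\sigma^2$ | DKLR (measured) | Jones (measured) | Algorithm 1 (proved bound) |
|---|---|---|---|---|
| 0.01 | $10^{-7}$ | 378,810 | 68,047 | 7,800 |
| 0.01 | $10^{-3}$ | 451,590 | 93,649 | 47,800 |
| 0.01 | $9.899\cdot10^{-3}$ | 1,668,500 | 571,200 | 349,100 |
| 0.001 | $10^{-7}$ | 536,870 | 89,777 | 8,900 |
| 0.001 | $10^{-3}$ | 633,530 | 127,300 | 54,500 |
| 0.001 | $9.899\cdot10^{-3}$ | 2,423,000 | 840,630 | 398,500 |

TABLE 1. Measured sample counts from [8], and the bound on $\mathbb E[T]$ for Algorithm 1.

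The constant 11 has not been optimized, and Algorithm 1 is not the best choice in every limit. For fixed $\delta$ and a fixed nonconstant $Z$, as $\epsilon\to0$, the bound of [8] with $\gamma$ near $1$ approaches $2\ln(6/\delta)\sigma^2/(\epsilon\mu)^2$, which is below ours. Running both schemes on one stream, as in Corollary 1, gives the smaller of the two costs at the price of splitting $\delta$ between them.

## 8. Conclusions

For every $[0,1]$ distribution, the least expected number of samples for an $(\epsilon,\delta)$ relative approximation of the mean is $(L+O(\ln L))/D$. A single scheme uses $(L+\frac12\ln L+O(1))/D$ samples or fewer on all distributions at once, and neither the coefficient $1$ nor the coefficient $\frac12$ can be lowered. In terms of the mean and variance, its leading coefficients are at most $2$ and $1$. By (4) and Theorem 3, no bound of that form valid for all $\epsilon$ can have a first coefficient below $2$ or a second below $1/2$. The remaining gap between Theorems 2 and 4 is $(\ln\ln L+O(1))/D$.

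## Appendix A. Chernoff Bounds for the Typical Event

We prove (12), in the notation of Theorem 3. Suppose that a bounded variable $X$ satisfies
$$\mathbb E[e^{aX}-1-aX]\le C_0a^2d\qquad\text{for }|a|\le1.\tag{14}$$
Then $\mathbb Ee^{a(X-\mathbb EX)}\le e^{C_0a^2d}$. Take $a=\pm\sqrt{\ln L/L}$ and recall that $Nd\le3L$. For independent copies $X_j$, Doob's maximal inequality gives
$$\mathbb P\Big(\max_{n\le N}\Big|\sum_{j\le n}(X_j-\mathbb EX)\Big|>(3C_0+2)\rho\Big)\le2L^{-2}.$$

By (9) and (10), $\mathbb E_P\psi_i^2\le2H_i+3H_i^2\le5d$. Since $|\psi_i|\le2$, both $X=\psi_i$ and $X=\psi_i^2$ satisfy (14) with an absolute $C_0$. This gives the second and third estimates in (12).

For the first estimate, take $X=f_i/B_i$ and use $|\phi_i|\ge|f_i|/(2+|f_i|)$.

- Where $f_i\ge-1$, we have $|X|\le\min\{1,3|\phi_i|\}$, so $e^{aX}-1-aX\le9a^2\phi_i^2$.
- Where $f_i<-1$, the power series gives $e^{aX}-1-aX\le a^2e^{-f_i}$. Also $\mathbb E_P[e^{-f_i};f_i<-1]\le Q_i(f_i<-1)\le9\,\mathbb E_{Q_i}\phi_i^2$.

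By (9) and (10), the two contributions total at most $18a^2H_i\le18a^2d$. So (14) holds, which completes the proof of (12). □
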